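\documentclass[oneside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{Def}{Definition}

\title{\textbf{Dynamic Treatment Effects from Two Visits: Identification and Lower Bounds for Markov Diffusions with Constant Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identification formulas for functional longitudinal studies use the entire paths of treatment and covariates. \citet{ying2024} asked how much remains identified when the paths are recorded only at finitely many visits. We study this question for Markov diffusions with constant noise, a baseline law of full support, and an unknown, bounded, continuously differentiable drift that varies with time and allows treatment-confounder feedback. If the drift is known outside some bounded set, the first and last visits identify the whole continuous-time law, and hence the effect of every regime that changes the drift of the dose. If the drift instead approaches an unknown function of time at infinity, at a polynomial rate that we specify, it is identified exactly up to a deterministic displacement of the path. With no tail condition, $K$ equal gaps between visits, and $r$ time and $2r$ space derivatives, the identified set for a smooth regime, terminal outcome and baseline density has worst-case width of exact order $K^{-(r+1)}$. Without the Markov property the worst-case width does not shrink at all. Finally, identification from visits is statistically expensive: for a simple regime, no estimator converges faster than a power of $1/\log n$.
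\end{abstract}

\section{Introduction}
In intensive care and in diabetes management, doses are adjusted in response to the patient's condition, and the condition responds to the doses. This feedback runs in continuous time. \citet{ying2024} proposed a framework for such functional longitudinal data (FLD). It covers dynamic treatment regimes (DTRs) that are prespecified, as well as those that depend on the actual treatment mechanism. Its g-computation and weighting formulas are functionals of the law of the complete paths.

Many studies record the paths only at visits, and Ying lists the extent of partial identification in that case as an open problem. One expects to obtain only bounds. Covariate values between visits influence both the dose and the outcome, so they are unmeasured confounders. If the dynamics also vary with time, one gap between visits appears to say little about any particular instant inside it.

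We show that the requirement of complete paths can sometimes be reduced to two visits, and we give lower bounds that limit this improvement. We work with diffusions that have constant noise, a bounded drift and a baseline law of full support.
\begin{enumerate}
\item For a continuously differentiable Markov drift that is known outside a bounded set, the joint law of the first and last visits determines the drift at every time and state (Theorem~\ref{thm:known}). The bounded set may be unknown and arbitrarily large. We assume no stationarity, reversibility or parametric form.
\item If the drift converges fast enough at infinity to an unknown function of time, we find the identified set exactly (Theorem~\ref{thm:flat}). In this model, and under mild further conditions, the counterfactual law at the visits is identified precisely for regimes that add a function of time to the actual dose drift (Corollary~\ref{cor:shift}).
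\item With no tail condition, smooth Markov models have worst-case width of exact order $K^{-(r+1)}$, and no placement of the visits improves this order (Theorem~\ref{thm:width}). For history-dependent drifts the width stays bounded away from zero, even with known tails (Proposition~\ref{prp:history}).
\item For a benchmark effect and sufficiently smooth drifts vanishing outside a known ball, uniformly consistent estimation is possible. If the regime switches between two visits, no polynomial rate is possible (Theorem~\ref{thm:risk}).
\end{enumerate}

Section~\ref{sec:pre} sets notation and Section~\ref{sec:par} defines the parameters. Section~\ref{sec:id} presents the identification results and Section~\ref{sec:lim} their limits. Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:dis} lists open questions. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
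The study runs over $[0,1]$, without death or censoring.
\begin{enumerate}
\item The dose is $A(t)\in\R^{d_A}$ and the covariates, which include the outcomes, are $L(t)\in\R^{d_L}$, where $d_A,d_L\ge1$. We write $Z=(A,L)$, $z=(a,l)$ and $d=d_A+d_L\ge2$. A bar denotes a path.
\item The baseline state $Z(0)$ has a fixed law $\mu$. It is independent of a standard Brownian motion $W=(W^A,W^L)$. The counterfactual covariates and the actual dose solve
\begin{align}
L_{\bar a}(t)&=L(0)+\int_0^t c\{s,a(s),L_{\bar a}(s)\}\,\dd s+W^L(t),\label{eq:L}\\
A(t)&=A(0)+\int_0^t b\{s,A(s),L(s)\}\,\dd s+W^A(t),\qquad \bar L=\bar L_{\bar A}.\label{eq:A}
\end{align}
The two noises are independent, so there is no unmeasured confounding under continuous observation. We call $\beta=(b,c)$ the drift and write $\P_\beta$ for the law of $\bar Z$.
\item The visits are fixed times $\Delta_K=\{0=t_0<\dots<t_K=1\}$. The \emph{visit law} is the law of $\{Z(t_0),\dots,Z(t_K)\}$. The case $K=1$ means two visits.
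\item $\cB$ is the set of bounded, continuously differentiable maps $[0,1]\times\R^d\to\R^d$ with bounded first derivatives. For an integer $r\ge1$ and $M>0$, $\cB_r(M)$ consists of those for which $\partial_t^j\partial_z^\kappa\beta$ is continuous and bounded by $M$ whenever $2j+|\kappa|\le2r$.
\end{enumerate}
Unit noise is a normalization. Any constant, nonsingular, block-diagonal noise covariance $\Sigma$ can be removed by a linear change of coordinates. It need not be known in advance, because for bounded drift $2\lambda^{-2}\log\E\exp[\lambda v\cdot\{Z(1)-Z(0)\}]\to v^\top\Sigma v$ as $\lambda\to\infty$.

\section{Causal Parameters of Interest}\label{sec:par}
A regime $\G$ is given by a known Borel function $g(t,z,y)$, with $y$ and $g$ in $\R^{d_A}$. When $y$ is restricted to any bounded set, we require $g$ to be bounded, and Lipschitz in $(z,y)$ uniformly in $t$.

\begin{Def}[Counterfactuals and width]
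The counterfactual process $Z_\G$ solves \eqref{eq:L}--\eqref{eq:A} with $b(t,z)$ replaced by $g\{t,z,b(t,z)\}$. For a bounded measurable $\nu$, the parameter is
\[
\psi(\beta)=\E\{\nu(\bar Z_\G)\}.
\]
The \emph{width} $w(\cM,\Delta_K)$ of a class $\cM$ of drifts is the supremum of $|\psi(\beta)-\psi(\beta')|$ over $\beta,\beta'\in\cM$ with the same visit law.
\end{Def}

For $g$ piecewise continuous in time, this agrees with the partition limit of \citet{ying2024} when the dose drift is held fixed between partition points. Indeed, Girsanov's theorem and Pinsker's inequality give convergence in total variation. Three cases will recur.
\begin{itemize}
\item A \emph{prespecified} DTR has $g$ free of $y$.
\item A \emph{drift shift} has $g(t,z,y)=y+\theta(t)$. It depends on the actual treatment mechanism, and is a continuous-time analogue of the interventions of \citet{diaz2012} and \citet{kennedy2019}.
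\item The \emph{benchmark} has $d_A=d_L=1$, $\mu=N(0,I_2)$, $\nu=\tanh L(1)$ and $g=\1(t\ge t_*)$ for a fixed $t_*\in(0,1)$. It is the mean outcome when dose escalation starts at time $t_*$. All our lower bounds concern this example.
\end{itemize}

\section{Identification}\label{sec:id}
\subsection{Identification assumptions}
\begin{assump}[Markov dynamics]\label{as:markov}
The data follow \eqref{eq:L}--\eqref{eq:A} with $\beta\in\cB$.
\end{assump}
\begin{assump}[Baseline support]\label{as:support}
The support of $\mu$ is $\R^d$.
\end{assump}
We combine these with one of two conditions on extreme states.
\begin{assump}[Known tails]\label{as:known}
For a known $\beta_*\in\cB$ and some possibly unknown $R<\infty$, $\beta(t,z)=\beta_*(t,z)$ whenever $|z|>R$.
\end{assump}
The function $\beta_*$ need not decay. It may, for instance, pull extreme states back toward a normal range.
\begin{assump}[Flat tails]\label{as:flat}
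$\beta(t,z)=m(t)+\beta_0(t,z)$, where $m$ is continuously differentiable, and $\beta_0$ and its first derivatives in $(t,z)$ are $O\{(1+|z|)^{-4}\}$ uniformly in $t$. Both $m$ and $\beta_0$ are unknown.
\end{assump}

\subsection{Identification results}
\begin{thm}[Identification from two visits]\label{thm:known}
Under Assumptions~\ref{as:markov}--\ref{as:known}, the law of $\{Z(0),Z(1)\}$ determines $\beta$ on $[0,1]\times\R^d$. It therefore determines $\psi(\beta)$ for every regime $\G$ and outcome $\nu$ of Section~\ref{sec:par}.
\end{thm}

The theorem separates the effect of dose on covariates from the response of dose to covariates, at times when neither is recorded. The proof applies a backward uniqueness theorem twice, once to each Kolmogorov equation. This converts the single observed transition kernel into the kernels between extreme states for \emph{all} pairs of times. A very fast transition between two extreme states follows a straight line, so these kernels reveal line integrals, which can be inverted.

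When the tails are not known, an ambiguity appears. For a twice continuously differentiable curve $\gamma:[0,1]\to\R^d$, put
\[
\beta^\gamma(t,z)=\beta\{t,z-\gamma(t)\}+\dot\gamma(t).
\]
This is the drift of $Z+\gamma$. Call $\gamma$ \emph{invisible} if it vanishes at every visit.

\begin{thm}[Exact identified set]\label{thm:flat}
Let Assumption~\ref{as:support} hold, and let $\beta,\beta'$ satisfy Assumptions~\ref{as:markov} and~\ref{as:flat}. For any $\Delta_K$ with $K\ge1$, they have the same visit law if and only if $\beta'=\beta^\gamma$ for an invisible $\gamma$.
\end{thm}

The identified set in this model is thus $\{\psi(\beta^\gamma):\gamma\text{ invisible}\}$. The only information lost between visits is the mean curve $\E\{Z(t)-Z(0)\}$. Whether that loss matters depends on the regime.

\begin{cor}[Identified regimes]\label{cor:shift}
In the model of Theorem~\ref{thm:flat}, consider the joint law of $Z_\G$ at the visits.
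\begin{enumerate}
\item[(a)] It is identified if $\G$ is a drift shift.
\item[(b)] Let $g$ be twice continuously differentiable and free of $z$ outside a bounded set. Suppose that the true $c(t,\cdot)$ is nonconstant for every $t$. Then the law is identified only if $\G$ is a drift shift.
\end{enumerate}
\end{cor}

Under the conditions of (b), no prespecified DTR has an identified law. The identified regimes all belong to the larger class considered by \citet{ying2024}.

\section{Understanding the Limits of Identification}\label{sec:lim}
We first remove the tail condition. Write $\|f\|_{2,1}=\sum_{|\kappa|\le2}\|\partial^\kappa f\|_{L^1}$.

\begin{thm}[Sharp width]\label{thm:width}
Fix an integer $r\ge1$ and $M>0$.
\begin{enumerate}
\item[(a)] Let $\mu$ have full support and a density $q_0$ with $\|q_0\|_{2,1}<\infty$. Let $\nu$ be a function of $Z(1)$. Suppose that $\nu$, and $g$ on $\{|y|\le M\}$, have bounded continuous derivatives up to order three. For equally spaced visits,
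\[
w\{\cB_r(M),\Delta_K\}\le CK^{-(r+1)},
\]
with $C$ independent of $K$.
\item[(b)] In the benchmark, every $\Delta_K$ satisfies $w\{\cB_r(M),\Delta_K\}\ge c_0K^{-(r+1)}$, where $c_0>0$ depends only on $r$ and $M$. This remains true if Assumption~\ref{as:flat} is added.
\end{enumerate}
\end{thm}

Interpolation between visits determines the drift to order $K^{-r}$. The causal parameter gains one further order, and in the worst case no more. We next remove the Markov property and keep the known tails.

\begin{prp}[History dependence]\label{prp:history}
In the benchmark there are $R<\infty$ and $c_0>0$ with the following property. For every $\Delta_K$ there are two nonanticipating, history-dependent drifts, bounded by $\sqrt2$ and vanishing whenever $|Z(t)|>R$, that have the same visit law and whose parameters differ by at least $c_0$.
\end{prp}

So once general history dependence is allowed, as in the framework of \citet{ying2024}, frequent visits alone give no uniform guarantee.

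Finally, we consider samples. Let $\cR_n(\cM)=\inf_{\hat\psi}\sup_{\beta\in\cM}\E|\hat\psi-\psi(\beta)|$, where $\hat\psi$ uses the visits of $n$ independent subjects. Let $\cB_{r,R}(M)$ consist of the members of $\cB_r(M)$ that vanish for $|z|>R$. By Theorem~\ref{thm:known}, $\psi$ is identified in every class below.

\begin{thm}[Statistical cost]\label{thm:risk}
Consider the benchmark, with $\Delta_K$, $r\ge1$ and $M>0$ fixed.
\begin{enumerate}
\item[(a)] For every $n$, $\cR_n\{\bigcup_R\cB_{r,R}(M)\}\ge c_0K^{-(r+1)}$, where $c_0>0$ depends only on $r$ and $M$.
\item[(b)] If $r\ge2$, then $\cR_n\{\cB_{r,R}(M)\}\to0$ for each $R>0$.
\item[(c)] If $t_*$ is not a visit, then for each $R>0$ and $p>r+2$ there is $c_1>0$ such that $\cR_n\{\cB_{r,R}(M)\}\ge c_1(\log n)^{-p}$ for all large $n$.
\end{enumerate}
\end{thm}

With a known radius, additional subjects can replace additional visits. The number of subjects required grows faster than any power of the inverse error.

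\section{Related Work}\label{sec:rel}
\subsection{Causal inference in continuous time}
\citet{ying2022,ying2024} and \citet{sun2022} identify effects from complete paths, and \citet{rytgaard2022} and \citet{ryalen2026} do so for point processes. \citet{zhang2011} showed that sampling at visits can invalidate discrete-time g-estimation, and gave additional assumptions under which structural nested models can still be estimated. \citet{sun2023} studied discretization bias in a linear diffusion. We study what any method can recover in nonparametric diffusion models. Table~\ref{tab:sum} summarizes the answer.

\begin{table}[ht]
\centering
\caption{Worst-case width from $K+1$ visits, under the conditions of the cited results.}\label{tab:sum}
\begin{tabular}{|l|l|l|l|}
\hline
Dynamics & Tails & Width & Result\\ \hline
History-dependent & known & order $1$ & Proposition~\ref{prp:history}\\
Markov, in $\cB_r(M)$ & unknown & order $K^{-(r+1)}$ & Theorem~\ref{thm:width}\\
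Markov, in $\cB$ & known & $0$ for every $K\ge1$ & Theorem~\ref{thm:known}\\ \hline
\end{tabular}
\end{table}

\subsection{Diffusions observed at low frequency}
Even stationary linear systems suffer from aliasing \citep{phillips1973}. The nonparametric results of \citet{hansen1995}, \citet{gobet2004} and \citet{nickl2024} obtain identification at a fixed sampling interval from time-homogeneity and reversibility. \citet{lavenant2024} allow time dependence, but require a gradient drift and the marginal laws at all times. Theorems~\ref{thm:known} and~\ref{thm:flat} replace these conditions by constant noise and a tail condition.

\subsection{Inverse problems}
The closest uniqueness theorem we know is that of \citet{caro2024}. They recover a time-dependent, super-exponentially decaying potential in the Schr\"odinger equation from its initial-to-final map. Our unknown is a first-order coefficient in a parabolic equation, with either an arbitrary known background or polynomial decay.

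Several ingredients of our proofs come from this literature. \citet{albeverio2005} recover a time-homogeneous drift by an X-ray transform, using exterior transition densities at arbitrarily short lags. \citet{carokian2018} recover time-dependent convection terms, up to a gauge, from boundary measurements made throughout the time interval. The new step in Theorem~\ref{thm:known} is to derive exterior data at all times from two visits, using the theorem of \citet{ess2003}. The high-velocity limit behind Theorem~\ref{thm:flat} follows the idea of \citet{enss1995}. The curl and the potential $V$ below are closely related to the reciprocal invariants of \citet{clark1991}. Theorem~\ref{thm:risk}(c) is in the spirit of exponentially accurate averaging \citep{neishtadt1984} and exponential instability \citep{mandache2001}. The mixture identity in Proposition~\ref{prp:history} is classical; see \citet{rogers1981}.

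\section{Discussion}\label{sec:dis}
\subsection{Summary of the paper}
For Markov diffusions with constant noise, full baseline support and known tails, two visits identify as much as continuous monitoring does. Neither the Markov property nor the tail condition can simply be dropped. The argument uses rare transitions between extreme states, and Theorem~\ref{thm:risk} shows that no other method avoids a severe statistical cost. The result is therefore not a recommendation to design studies with two visits.

\subsection{Future directions}
\begin{itemize}
\item We do not know whether invisible curves are the only ambiguity in all of $\cB$.
\item We have no quantitative upper bound to match Theorem~\ref{thm:risk}(c).
\item State-dependent noise, measurement error, death and censoring are not covered.
\end{itemize}

\appendix
\section{Tools}
Write $\cL=\frac12\Delta+\beta\cdot\nabla$ for the generator, $P_{s,t}$ for the transition operators, and $S_t$ for the heat semigroup generated by $\frac12\Delta$. Primes always refer to a second drift $\beta'$, and $\delta=\beta'-\beta$. Constants $C$ may change from line to line.

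We use two standard regularity facts for $\beta\in\cB$ \citep[Chapter IV]{lsu1968}. For $f\in C_c^\infty$, the function $u(s,\cdot)=P_{s,t}f$ solves $(\partial_s+\cL)u=0$, and $u,\partial_su,\nabla u,\nabla^2u$ are bounded and continuous. A process started from a $C_c^\infty$ density has a bounded continuous density $\rho$ that solves $\partial_t\rho=\frac12\Delta\rho-\nabla\cdot(\beta\rho)$, with $\partial_t\rho,\nabla\rho,\nabla^2\rho$ square integrable.

Under Assumption~\ref{as:support} each $Z(t_j)$ has full support. By continuity in the starting point, equal visit laws therefore imply
\begin{equation}\label{eq:kernels}
P_{t_j,t_k}(x,\cdot)=P'_{t_j,t_k}(x,\cdot)\qquad\text{for all }x\in\R^d,\ j<k.
\end{equation}

The next lemma is the bounded case of \citet[Theorem 5.1]{ess2003}, after rescaling. It requires no condition on the boundary of $H$.

\begin{lem}[Backward uniqueness]\label{lem:ess}
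Let $H\subset\R^d$ be an open half-space. Let $w$ be bounded and continuous on $[0,T]\times H$, with $\partial_tw,\nabla w,\nabla^2w$ square integrable on bounded subsets. If
\[
|\partial_tw+\tfrac12\Delta w|\le C(|w|+|\nabla w|)\quad\text{a.e. on }(0,T)\times H
\]
and $w(0,\cdot)=0$ on $H$, then $w=0$ on $[0,T]\times H$.
\end{lem}

Let $B$ be a standard Brownian motion, and let $X(\tau)=x+v(\tau-s)+B(\tau)-B(s)$ for $\tau\in[s,t]$. Put
\[
D=\exp\Big\{\int_s^t\beta(\tau,X)\cdot\dd X-\frac12\int_s^t|\beta(\tau,X)|^2\dd\tau\Big\}.
\]
The formulas of Girsanov and Cameron--Martin give, for each Borel set $O$,
\begin{equation}\label{eq:tilt}
\E[D\,\1\{X(t)\in O\}]=\int_O e^{v\cdot(y-x)-|v|^2(t-s)/2}\,P_{s,t}(x,\dd y).
\end{equation}

\begin{lem}[Line integrals]\label{lem:lines}
Let $\beta,\beta'\in\cB$, and let $\delta$ and its first derivatives be $O\{(1+|z|)^{-4}\}$ uniformly in time. Suppose that $\int_\R\delta(s,x+\theta e)\cdot e\,\dd\theta=0$ for all $s\in(0,1)$, all $x$ and all unit vectors $e$.
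\begin{enumerate}
\item[(a)] We have $\delta=\nabla\phi$, where $\phi$ and
\[
V=\partial_t\phi+\cL\phi+\tfrac12|\nabla\phi|^2
\]
are continuous and $O\{(1+|z|)^{-3}\}$. Both vanish for $|z|>R$ if $\delta$ does. Moreover,
\begin{equation}\label{eq:gauge}
D'=D\exp\Big[\phi\{t,X(t)\}-\phi\{s,X(s)\}-\int_s^tV(\tau,X)\,\dd\tau\Big].
\end{equation}
\item[(b)] Suppose also that $V(s,\cdot)$ integrates to zero over every line for $s\in(0,1)$, and that the two laws of $\{Z(0),Z(1)\}$ agree. Then $\beta=\beta'$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix an affine two-dimensional plane, and let $f$ be the tangential part of $\delta(s,\cdot)$ on it. Then $f$ is integrable. Fubini's theorem gives $\hat f(k)\cdot e=0$ whenever $e\perp k$, so $f$ has zero curl. Since the plane is arbitrary, $\delta(s,\cdot)$ is a gradient. By continuity this also holds for $s=0,1$.

A potential of $\delta(s,\cdot)$ converges along each ray, and its oscillation on the sphere of radius $\varrho$ is $O(\varrho^{-3})$. As $d\ge2$, it has a single limit at infinity, which we set to zero. Thus
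\[
\phi(s,z)=-\int_0^\infty\delta(s,z+\theta e)\cdot e\,\dd\theta
\]
for every unit $e$. Taking $e=z/|z|$ gives the decay and support of $\phi$ and $\partial_t\phi$, and hence of $V$. Finally,
\[
\log(D'/D)=\int_s^t\nabla\phi\cdot\dd X-\int_s^t\big(\beta\cdot\nabla\phi+\tfrac12|\nabla\phi|^2\big)\dd\tau,
\]
and It\^o's formula turns this into \eqref{eq:gauge}.

(b) On each plane $V(s,\cdot)$ is integrable with zero Fourier transform, so $V=0$. The computation above then gives
\[
\dd\P_{\beta'}/\dd\P_\beta=\exp[\phi\{1,Z(1)\}-\phi\{0,Z(0)\}].
\]
This is a function of $\{Z(0),Z(1)\}$, so it is also the likelihood ratio of the two laws of that pair. Hence it equals one. The path laws agree, and so do the continuous drifts.
\end{proof}

\section{Proofs for Section~\ref{sec:id}}
\subsection{Proof of Theorem~\ref{thm:known}}
Let $\beta,\beta'$ satisfy the assumptions and give the same law of $\{Z(0),Z(1)\}$. Choose $R$ such that $\beta=\beta'$ on $O=\{|z|>R\}$. The set $O$ is a union of open half-spaces.

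\emph{Step 1: arbitrary starting times.} For $f\in C_c^\infty$ put $w(s,\cdot)=P_{s,1}f-P'_{s,1}f$. By \eqref{eq:kernels}, $w(0,\cdot)=0$. On $O$ we have $\partial_sw+\frac12\Delta w=-\beta\cdot\nabla w$. Lemma~\ref{lem:ess} gives $w=0$ on $[0,1]\times O$. Therefore
\[
P_{s,1}(x,\cdot)=P'_{s,1}(x,\cdot)\qquad\text{for }s\in[0,1),\ x\in O.
\]

\emph{Step 2: arbitrary ending times.} Start both processes at time $s$ from one density in $C_c^\infty(O)$, and let $\rho,\rho'$ be their densities. By Step 1, $\rho(1,\cdot)=\rho'(1,\cdot)$. On $(0,1-s)\times O$, the function $w(t,\cdot)=(\rho-\rho')(1-t,\cdot)$ satisfies
\[
\partial_tw+\tfrac12\Delta w=\beta\cdot\nabla w+(\nabla\cdot\beta)w.
\]
Lemma~\ref{lem:ess} gives $\rho=\rho'$ on $[s,1]\times O$. Varying the initial density and using continuity in the starting point, we obtain
\begin{equation}\label{eq:ext}
P_{s,t}(x,\cdot)=P'_{s,t}(x,\cdot)\ \text{ on Borel subsets of }O,\qquad x\in O,\ 0\le s<t\le1.
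\end{equation}

\emph{Step 3: line integrals of $\delta$.} Fix $x,y\in O$ and $s\in(0,1)$. In \eqref{eq:tilt} take $t=s+\eps$ and $v=(y-x)/\eps$, and write $J=\1\{X(t)\in O\}$. By \eqref{eq:ext}, $\E(DJ)=\E(D'J)$.

As $\eps\to0$, $X(s+\eps\theta)\to x+\theta(y-x)$ uniformly in $\theta\in[0,1]$, almost surely. In particular $J\to1$. Also
\[
\log D=\int_0^1\beta\{s+\eps\theta,X(s+\eps\theta)\}\cdot(y-x)\,\dd\theta+\int_s^{s+\eps}\beta\cdot\dd B+O(\eps).
\]
Since $\beta$ is bounded, $D$ is bounded in $L^2$. Hence $DJ$ converges in $L^1$ to the constant
\[
D_0=\exp\int_0^1\beta\{s,x+\theta(y-x)\}\cdot(y-x)\,\dd\theta.
\]
The same holds for $\beta'$, so $D_0=D_0'$. The part of any line outside $O$ lies in a segment with both ends in $O$. Thus the hypothesis of Lemma~\ref{lem:lines} holds.

\emph{Step 4: line integrals of $V$.} The function $\phi$ vanishes on $O$, so \eqref{eq:gauge} gives
\[
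0=\eps^{-1}\E\Big[DJ\Big\{1-\exp\Big(-\int_s^{s+\eps}V(\tau,X)\,\dd\tau\Big)\Big\}\Big]\longrightarrow D_0\int_0^1V\{s,x+\theta(y-x)\}\,\dd\theta.
\]
Here we used that $V$ is bounded and continuous. As $V$ vanishes on $O$, all its line integrals are zero. Lemma~\ref{lem:lines}(b) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:flat}}
If $\gamma$ is invisible, then $Z$ and $Z+\gamma$ coincide at the visits. Conversely, suppose the visit laws agree. As $|x|\to\infty$,
\[
\E\{Z(t_j)-x\mid Z(0)=x\}\to\int_0^{t_j}m(t)\,\dd t.
\]
By \eqref{eq:kernels}, $\gamma(t)=\int_0^t(m'-m)$ is invisible. Subtract $\int_0^tm$ from the first process and $\int_0^tm'$ from the second. The new processes have the same visit law and satisfy Assumption~\ref{as:flat} with $m=m'=0$. It suffices to prove that their drifts are equal, so we now assume $m=m'=0$.

Fix $s\in(0,1)$, $x\in\R^d$ and a unit vector $e$. For $\lambda\ge1$, apply \eqref{eq:tilt} on the time interval $[0,1]$, with $O=\R^d$, to
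\[
X(t)=x+\lambda(t-s)e+B(t).
\]
This gives $\E D=\E D'$. Put $\xi=1+|x|+\sup_t|B(t)|$. Since $|X(t)|\ge\lambda|t-s|-\xi$,
\begin{equation}\label{eq:occ}
\lambda\int_0^1(1+|X(t)|)^{-3}\dd t\le C\xi,\qquad (1+|X(i)|)^{-1}\le C\xi/\lambda\quad(i=0,1),
\end{equation}
where $C$ may depend on $s$. Now
\[
\log D=\lambda\int_0^1\beta(t,X)\cdot e\,\dd t+\int_0^1\beta\cdot\dd B-\frac12\int_0^1|\beta|^2\dd t.
\]
By \eqref{eq:occ}, $D$ is bounded in every $L^p$, and the last two terms tend to zero in probability as $\lambda\to\infty$. In the first term substitute $t=s+\theta/\lambda$. By dominated convergence it tends almost surely to $I\{x+B(s)\}$, where
\[
I(z)=\int_\R\beta(s,z+\theta e)\cdot e\,\dd\theta.
\]
Therefore $S_s(e^{I})=S_s(e^{I'})$. Gaussian convolution is injective on bounded continuous functions, so $I=I'$. Lemma~\ref{lem:lines}(a) applies.

Write \eqref{eq:gauge} as $D'=De^{-\Xi}$. The variable $\Xi$ is uniformly bounded. By \eqref{eq:occ}, $\lambda|\Xi|\le C\xi^3$, and the two endpoint terms contribute $O(\xi^3\lambda^{-2})$ to $\lambda\Xi$. Hence $\lambda\Xi\to I_V\{x+B(s)\}$ almost surely, where $I_V(z)=\int_\R V(s,z+\theta e)\,\dd\theta$. Uniform integrability gives
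\[
0=\lambda\,\E\{D(1-e^{-\Xi})\}\longrightarrow S_s(e^II_V)(x).
\]
So $I_V=0$, and Lemma~\ref{lem:lines}(b) completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:shift}}
Under $\beta$, the counterfactual process has drift $\tilde\beta=(g(t,z,b),c)$. Let $\gamma=(\gamma_A,\gamma_L)$ be invisible. Under $\beta^\gamma$, the counterfactual process minus $\gamma$ has drift
\[
\hat\beta=\big(g(t,z+\gamma,b+\dot\gamma_A)-\dot\gamma_A,\ c\big),
\]
with $b$ and $c$ evaluated at $(t,z)$. By Theorem~\ref{thm:flat}, identification means that $\hat\beta$ and $\tilde\beta$ have the same visit law for every invisible $\gamma$. For a drift shift they are equal, which proves (a).

In (b), both drifts satisfy Assumptions~\ref{as:markov} and~\ref{as:flat}. A second use of Theorem~\ref{thm:flat} gives $\hat\beta=\tilde\beta^\eta$ for some invisible $\eta$. The covariate component reads $c(t,z)=c\{t,z-\eta(t)\}+\dot\eta_L(t)$. Letting $|z|\to\infty$ shows $\dot\eta_L=0$. The function $c(t,\cdot)$ is nonconstant and has a limit at infinity, so it has no nonzero period. Thus $\eta=0$, and
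\[
g\{t,z+\gamma(t),b(t,z)+\dot\gamma_A(t)\}=g\{t,z,b(t,z)\}+\dot\gamma_A(t).
\]
If $t$ is not a visit, $\gamma(t)$ and $\dot\gamma_A(t)$ can be chosen freely. Hence $g(t,z,y)-y$ does not depend on $(z,y)$. Continuity extends this to the visits. \qed

\section{Proofs for Section~\ref{sec:lim}}
\subsection{Proof of Theorem~\ref{thm:width}(a)}
Let $\beta,\beta'\in\cB_r(M)$ have the same visit law, and put $h=1/K$. We may assume $K\ge2r$, since $\nu$ is bounded.

\emph{Step 1: $\|\delta\|_\infty\le Ch^r$.} Fix $x$ and $j\le K-r$, and let $f(t)$ be the difference between the two conditional means of $Z(t)$ given $Z(t_j)=x$. By Dynkin's formula, the derivative of order $k+1$ of the first mean is $P_{t_j,t}\{(\partial_t+\cL)^k\beta\}(x)$, which is bounded for $k\le r$. The same holds for the second mean.

By \eqref{eq:kernels}, $f$ vanishes at $t_j,\dots,t_{j+r}$. Rolle's theorem, applied to each coordinate, gives $|\delta(t_j,x)|=|\dot f(t_j)|\le Ch^r$. Every $t\in[0,1]$ lies within $2rh$ of $r$ consecutive nodes with $j\le K-r$. Lagrange interpolation at those nodes, with $|\partial_t^r\delta|\le2M$, proves the claim.

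\emph{Step 2: cancellation within a gap.} Let $v(s,x)$ be the mean of $Z(t_{j+1})$ given $Z(s)=x$, under $\beta$. Since $\beta$ is Lipschitz, Gronwall's inequality shows that the Jacobian of $v(s,\cdot)$ is within $Ch$ of the identity for $s\in[t_j,t_{j+1}]$. It\^o's formula under $\beta'$ and \eqref{eq:kernels} give
\[
\int_{t_j}^{t_{j+1}}P'_{t_j,s}\{(\delta\cdot\nabla)v(s,\cdot)\}\,\dd s=0.
\]
Together with Step 1, this yields
\begin{equation}\label{eq:cancel}
\Big\|\int_{t_j}^{t_{j+1}}P'_{t_j,s}\delta(s,\cdot)\,\dd s\Big\|_\infty\le Ch^{r+2}.
\end{equation}

\emph{Step 3: a formula for the difference.} Let $\tilde\beta,\tilde\beta'$ be the two counterfactual drifts. Let $u$ solve the backward equation for $\tilde\beta$ with terminal value $\nu$, and let $q(t,\cdot)$ be the density at time $t$ under $\tilde\beta'$. It\^o's formula gives
\[
\psi(\beta')-\psi(\beta)=\int_0^1\!\!\int q\,(\tilde\beta'-\tilde\beta)\cdot\nabla u\,\dd z\,\dd t=\int_0^1\!\!\int F\cdot\delta\,\dd z\,\dd t,
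\]
where $F=q\,(Q^\top\nabla_au,\nabla_lu)$ and $Q=\int_0^1\partial_yg\{t,z,b+\theta(b'-b)\}\,\dd\theta$. The functions $Q,\tilde\beta,\tilde\beta'$ have two bounded space derivatives and one bounded time derivative. Duhamel's formulas are
\[
u(t)=S_{1-t}\nu+\int_t^1S_{s-t}(\tilde\beta\cdot\nabla u)(s)\,\dd s,\qquad
q(t)=S_tq_0-\int_0^t\nabla\cdot S_{t-s}(\tilde\beta'q)(s)\,\dd s.
\]
The operator $\nabla S_t$ has norm at most $Ct^{-1/2}$ on both $L^\infty$ and $L^1$. Picard iteration therefore bounds three space derivatives of $u$ in $L^\infty$, and bounds $\|q(t)\|_{2,1}$. The equations then bound $\|\partial_t\nabla u\|_\infty$ and $\|\partial_tq\|_{L^1}$. It follows that
\[
\|F(t)\|_{2,1}\le C,\qquad\|F(t)-F(s)\|_{L^1}\le C|t-s|.
\]
The argument for $q$, applied to $\beta'$ and each coordinate of $F(t_j)$, also gives $\|(P'_{t_j,s})^*F(t_j)-F(t_j)\|_{L^1}\le Ch$ for $s\in[t_j,t_{j+1}]$. Here the star denotes the adjoint.

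\emph{Step 4: summation.} The integral of $F\cdot\delta$ over $[t_j,t_{j+1}]\times\R^d$ equals
\[
\int F(t_j)\cdot\Big\{\int_{t_j}^{t_{j+1}}P'_{t_j,s}\delta(s)\,\dd s\Big\}\dd z+\int_{t_j}^{t_{j+1}}\!\!\int\{F(s)-(P'_{t_j,s})^*F(t_j)\}\cdot\delta(s)\,\dd z\,\dd s.
\]
The first term is $O(h^{r+2})$ by \eqref{eq:cancel}, and the second is $O(h^{r+2})$ by Steps 1 and 3. Summing over the $K$ gaps proves the bound. \qed

\subsection{Proofs of Theorem~\ref{thm:width}(b) and Theorem~\ref{thm:risk}(a)}
Fix a nonzero, nonnegative $\zeta\in C_c^\infty(0,1)$. Write $h_j=t_{j+1}-t_j$ and set
\[
\gamma_A(t)=\alpha\sum_{j=0}^{K-1}h_j^{r+1}\zeta\{(t-t_j)/h_j\},\qquad\gamma=(\gamma_A,0),\qquad\beta=(0,\alpha\tanh a).
\]
The curve $\gamma$ is invisible, and its derivatives up to order $r+1$ are $O(\alpha)$ uniformly in the visits. So for small $\alpha=\alpha(r,M)>0$, both $\beta$ and $\beta^\gamma$ lie in $\cB_r(M)$. The same holds for their truncations below, uniformly over radii of at least one.

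Under the benchmark regime both models have $A(t)=A(0)+(t-t_*)_++W^A(t)$. With common noise, their counterfactual covariates satisfy
\[
L(1)-L'(1)=\alpha\int_0^1[\tanh A(t)-\tanh\{A(t)-\gamma_A(t)\}]\,\dd t\ge0.
\]
On the event $|Z(0)|+\sup_t|W(t)|\le1$, all arguments of $\tanh$, including $L(1)$ and $L'(1)$, lie in a fixed bounded interval. Hence $\psi(\beta)-\psi(\beta^\gamma)$ is at least a positive constant times $\int\gamma_A$. By Jensen's inequality,
\[
\int_0^1\gamma_A=\alpha\Big(\int\zeta\Big)\sum_jh_j^{r+2}\ge\alpha\Big(\int\zeta\Big)K^{-(r+1)}.
\]

Now let $\chi\in C_c^\infty(\R^2)$ equal one on the unit ball, and replace $\beta$ by $\beta_\varrho=\chi(\cdot/\varrho)\beta$. Both $\beta_\varrho$ and $(\beta_\varrho)^\gamma$ have flat tails, and their visit laws agree. The truncation has no effect until the path leaves a ball of radius $\varrho-\|\gamma\|_\infty$. So at least half of the gap in $\psi$ remains for large $\varrho$. This proves Theorem~\ref{thm:width}(b).

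For Theorem~\ref{thm:risk}(a), fix this $\varrho$ and compare $\beta_\varrho$ with $\chi(\cdot/\varrho')(\beta_\varrho)^\gamma$. Both have compact support in $z$. As $\varrho'\to\infty$ with $n$ fixed, the gap in $\psi$ converges to the previous gap, and the total variation distance $\mathrm{TV}$ between the two sample laws tends to zero. We conclude by Le Cam's two-point bound,
\begin{equation}\label{eq:lecam}
\cR_n(\{\beta,\beta'\})\ge\tfrac12|\psi(\beta)-\psi(\beta')|\,(1-\mathrm{TV}).
\end{equation}
\qed

\subsection{Proof of Proposition~\ref{prp:history}}
Choose an interval $[s_1,s_2]\subset(0,1/2)$ that contains no visit, and put
\[
U=\operatorname{sign}\big[L\{(s_1+s_2)/2\}-\{L(s_1)+L(s_2)\}/2\big].
\]
Let $\tau=1\wedge\inf\{t\ge1/2:|Z(t)|\ge R\}$ and $N(t)=(A+L)(t)-(A+L)(1/2)$. Both drifts vanish outside $[1/2,\tau)$. On that interval the first is $U\cdot(1,1)$ and the second is $\tanh N(t)\cdot(1,1)$. By Girsanov's theorem and It\^o's formula for $\log\cosh N$, their likelihood ratios against the zero-drift law are
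\[
e^{UN(\tau)-(\tau-1/2)}\qquad\text{and}\qquad\cosh\{N(\tau)\}\,e^{-(\tau-1/2)}.
\]
Under zero drift, $U$ is a fair sign independent of the path outside $(s_1,s_2)$. Averaging the first ratio over $U$ gives the second, so the visit laws agree.

Consider the benchmark regime, first with $R=\infty$. In the first model $L(1)=L(0)+W^L(1)+U/2$ is symmetric, so the parameter is zero. In the second model $L(1)$ would be symmetric under $g=0$. With common noise, the difference $x(t)$ between the covariates under the benchmark and under $g=0$ solves
\[
\dot x(t)=k(t)\Big\{x(t)+\int_{1/2}^t\1(s\ge t_*)\,\dd s\Big\},\qquad x(1/2)=0,
\]
where $0<k(t)\le1$ is a difference quotient of $\tanh$. Thus $x(1)>0$. The second parameter is therefore a positive constant that does not depend on the visits.

For finite $R$, each parameter changes by at most $2\P\{|Z(0)|+\sup_t|W(t)|+2\ge R\}$. A large fixed $R$ completes the proof. \qed

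\subsection{Proof of Theorem~\ref{thm:risk}(b)}
For $r\ge2$, the closure of $\cB_{r,R}(M)$ in the $C^1$ norm is compact by the Arzel\`a--Ascoli theorem. On this closure the visit law and $\psi$ are continuous in $\beta$, by Girsanov's theorem and Pinsker's inequality. The map to the visit law is injective by Theorem~\ref{thm:known}.

Choose a measure-determining sequence of continuous functions $f_i$ with $|f_i|\le1$. Measure the distance between laws by $\sum_{i\ge1}2^{-i}|\int f_i\,\dd Q-\int f_i\,\dd Q'|$. By compactness, $\psi$ is a uniformly continuous function of the visit law in this distance. The empirical law has expected distance at most $n^{-1/2}$ from the truth. Select from a countable dense subset a drift that minimizes the distance to the empirical law to within $1/n$. Its value of $\psi$ is bounded and uniformly consistent. \qed

\subsection{Proof of Theorem~\ref{thm:risk}(c)}
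Put $\sigma=p/(r+2)>1$. Choose $j$ and $\eta>0$ with $[t_*-4\eta,t_*+4\eta]\subset(t_j,t_{j+1})$. Let $\zeta$ be a Gevrey bump supported in $[t_*-\eta,t_*+\eta]$, with $\zeta(t_*)=1$ and $\|\zeta^{(k)}\|_\infty\le C^{k+1}(k!)^\sigma$ for all $k$. Let $\chi(z)=a\chi_0(z)$, where $\chi_0\ge0$ is smooth, nonzero and supported in $\{|z|<R\}$. For $\Omega\ge1$ define
\[
\beta_\vartheta(t,z)=\big(0,\ \alpha\,\zeta(t)\cos\{\Omega(t-t_*)+\vartheta\}\,\chi(z)\big),\qquad\alpha=\alpha_0\Omega^{-r}.
\]
For small $\alpha_0$ these drifts lie in $\cB_{r,R}(M)$. We compare the phases $\vartheta=0$ and $\vartheta=\pi$.

\emph{Step 1: the parameters differ by order $\Omega^{-r-2}$.} Let $Z^0(t)=Z(0)+W(t)+((t-t_*)_+,0)$, with covariate component $L^0$, and put
\[
N=\int_0^1\zeta(t)\cos\{\Omega(t-t_*)\}\,\chi\{Z^0(t)\}\,\dd W^L(t).
\]
Its quadratic variation $\langle N\rangle$ is bounded uniformly in $\Omega$. Girsanov's theorem gives
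\[
\psi(\beta_0)-\psi(\beta_\pi)=2\,\E\big[\tanh\{L^0(1)\}\sinh(\alpha N)e^{-\alpha^2\langle N\rangle/2}\big]=2\alpha\,\E[N\tanh L^0(1)]+O(\alpha^3).
\]
Let $u(t,\cdot)=S_{1-t}\tanh$, so that $\partial_lu>0$, and define the smooth function
\[
f(t,y)=\E\big[\chi\{Z(0)+W(t)+(y,0)\}\,\partial_lu\{t,L^0(t)\}\big].
\]
By the It\^o isometry,
\[
\E[N\tanh L^0(1)]=\int_0^1\cos\{\Omega(t-t_*)\}\,\zeta(t)f\{t,(t-t_*)_+\}\,\dd t.
\]
The factor multiplying the cosine is continuous, and smooth on each side of $t_*$. Its derivative jumps at $t_*$ by $\partial_yf(t_*,0)$. Gaussian integration by parts shows that this jump is positive, because $a\chi(z)=a^2\chi_0(z)\ge0$. Three integrations by parts in $t$ show that the integral equals $-\Omega^{-2}\partial_yf(t_*,0)+O(\Omega^{-3})$. Since $\alpha^2\le\alpha_0^2\Omega^{-2}$, for small $\alpha_0$ and all large $\Omega$ we obtain
\begin{equation}\label{eq:gap}
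|\psi(\beta_0)-\psi(\beta_\pi)|\ge c_2\,\Omega^{-r-2},\qquad c_2>0.
\end{equation}

\emph{Step 2: the visit laws are nearly equal.} Only the transition from $t_j$ to $t_{j+1}$ depends on the phase. Let $G(y)$ be this transition operator under $\beta_{\Omega y}$, acting on bounded continuous functions with the supremum norm. It has period $2\pi/\Omega$ in $y$. We show that its derivatives nevertheless have bounds independent of $\Omega$.

Put $s_\pm=t_*\pm2\eta$. For $|y|\le\eta$, translating time by $y$ gives
\[
G(y)=S_{s_--t_j-y}\;T(y)\;S_{t_{j+1}+y-s_+}.
\]
Both heat times are at least $\eta$. The middle factor is the transition operator on $[s_-,s_+]$ for the covariate drift $k_y(s)\chi(z)$, where $k_y(s)=\alpha\zeta(s-y)\cos\{\Omega(s-t_*)\}$. Iterating Duhamel's formula,
\[
T(y)=S_{s_+-s_-}+\sum_{m\ge1}\ \int\limits_{s_-<s_1<\dots<s_m<s_+}\prod_{i=1}^mk_y(s_i)\;S_{s_1-s_-}(\chi\partial_l)S_{s_2-s_1}\cdots(\chi\partial_l)S_{s_+-s_m}\,\dd s.
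\]
For scalar or operator-valued functions of $y$, consider the norm
\[
\|H\|_*=\sum_{k\ge0}\varrho^k(k!)^{-\sigma}\sup_{|y|\le\eta}\|H^{(k)}(y)\|.
\]
It is submultiplicative by Leibniz's rule. For a small fixed $\varrho>0$, the functions $y\mapsto k_y(s)$ are bounded in this norm, uniformly in $s$ and $\Omega$. So are the two heat factors, because $\|\partial_t^kS_t\|\le(Ck/t)^k$. Since $\|\partial_lS_t\|\le t^{-1/2}$, the $m$th term of the series has norm at most $C^m/\Gamma(1+m/2)$. Hence $\|G\|_*\le C$, and
\[
\sup_{|y|\le\eta}\|G^{(k)}(y)\|\le C\varrho^{-k}k^{\sigma k}\qquad\text{for all }k\ge1.
\]

Suppose $2\pi/\Omega\le\eta$. For real $\varphi$ with $|\varphi|\le1$ and any $x$, each derivative of the periodic function $y\mapsto G(y)\varphi(x)$ has a zero in every period. Integrating $k$ times gives
\[
\|G(0)-G(\pi/\Omega)\|\le C\{2\pi k^\sigma/(\varrho\Omega)\}^k.
\]
Take $k=\lceil2\log n\rceil$ and $\Omega=2\pi ek^\sigma/\varrho$. The visit laws are then within $Cn^{-2}$ in total variation, so the sample laws are within $C/n$. By \eqref{eq:lecam} and \eqref{eq:gap}, the risk is at least $c_1(\log n)^{-\sigma(r+2)}=c_1(\log n)^{-p}$ for large $n$. \qed

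\begin{thebibliography}{99}
\bibitem[Albeverio and Marinelli(2005)]{albeverio2005} Albeverio, S. and Marinelli, C. (2005). Reconstructing the drift of a diffusion from partially observed transition probabilities. \emph{Stochastic Process. Appl.} 115, 1487--1502.
\bibitem[Caro and Kian(2018)]{carokian2018} Caro, P. and Kian, Y. (2018). Determination of convection terms and quasi-linearities appearing in diffusion equations. arXiv:1812.08495.
\bibitem[Caro and Ruiz(2024)]{caro2024} Caro, P. and Ruiz, A. (2024). An inverse problem for data-driven prediction in quantum mechanics. \emph{J. Math. Phys.} 65, 011506.
\bibitem[Clark(1991)]{clark1991} Clark, J. M. C. (1991). A local characterization of reciprocal diffusions. In \emph{Applied Stochastic Analysis}, 45--59. Gordon and Breach.
\bibitem[D\'iaz and van der Laan(2012)]{diaz2012} D\'iaz, I. and van der Laan, M. (2012). Population intervention causal effects based on stochastic interventions. \emph{Biometrics} 68, 541--549.
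\bibitem[Enss and Weder(1995)]{enss1995} Enss, V. and Weder, R. (1995). The geometrical approach to multidimensional inverse scattering. \emph{J. Math. Phys.} 36, 3902--3921.
\bibitem[Escauriaza et al.(2003)]{ess2003} Escauriaza, L., Seregin, G. and \v{S}ver\'ak, V. (2003). $L_{3,\infty}$-solutions of the Navier--Stokes equations and backward uniqueness. \emph{Russian Math. Surveys} 58, 211--250.
\bibitem[Gobet et al.(2004)]{gobet2004} Gobet, E., Hoffmann, M. and Rei\ss, M. (2004). Nonparametric estimation of scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32, 2223--2253.
\bibitem[Hansen and Scheinkman(1995)]{hansen1995} Hansen, L. P. and Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 767--804.
\bibitem[Kennedy(2019)]{kennedy2019} Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{J. Amer. Statist. Assoc.} 114, 645--656.
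\bibitem[Ladyzhenskaya et al.(1968)]{lsu1968} Ladyzhenskaya, O. A., Solonnikov, V. A. and Ural'tseva, N. N. (1968). \emph{Linear and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.
\bibitem[Lavenant et al.(2024)]{lavenant2024} Lavenant, H., Zhang, S., Kim, Y.-H. and Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. \emph{Ann. Appl. Probab.} 34, 428--500.
\bibitem[Mandache(2001)]{mandache2001} Mandache, N. (2001). Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17, 1435--1444.
\bibitem[Neishtadt(1984)]{neishtadt1984} Neishtadt, A. I. (1984). The separation of motions in systems with rapidly rotating phase. \emph{J. Appl. Math. Mech.} 48, 133--139.
\bibitem[Nickl(2024)]{nickl2024} Nickl, R. (2024). Consistent inference for diffusions from low frequency measurements. \emph{Ann. Statist.} 52, 519--549.
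\bibitem[Phillips(1973)]{phillips1973} Phillips, P. C. B. (1973). The problem of identification in finite parameter continuous time models. \emph{J. Econometrics} 1, 351--362.
\bibitem[Rogers and Pitman(1981)]{rogers1981} Rogers, L. C. G. and Pitman, J. W. (1981). Markov functions. \emph{Ann. Probab.} 9, 573--582.
\bibitem[Ryalen et al.(2026)]{ryalen2026} Ryalen, P. C., Stensrud, M. J. and R{\o}ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.
\bibitem[Rytgaard et al.(2022)]{rytgaard2022} Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time targeted minimum loss-based estimation of intervention-specific mean outcomes. \emph{Ann. Statist.} 50, 2469--2491.
\bibitem[Sun and Crawford(2022)]{sun2022} Sun, J. and Crawford, F. W. (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.
\bibitem[Sun and Crawford(2023)]{sun2023} Sun, J. and Crawford, F. W. (2023). The role of discretization scales in causal inference with continuous-time treatment. arXiv:2306.08840.
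\bibitem[Ying(2022)]{ying2022} Ying, A. (2022). Causality for complex continuous-time functional longitudinal studies. arXiv:2206.12525.
\bibitem[Ying(2024)]{ying2024} Ying, A. (2024). Dynamic treatment effects under functional longitudinal studies. arXiv:2406.06868.
\bibitem[Zhang et al.(2011)]{zhang2011} Zhang, M., Joffe, M. M. and Small, D. S. (2011). Causal inference for continuous-time processes when covariates are observed only at discrete times. \emph{Ann. Statist.} 39, 131--173.
\end{thebibliography}

\end{document}
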